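\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Large Periodic Double Auctions with Independent Private Demands\\ Nearly Clear in Two Rounds in Every Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a periodic double auction (PDA), buyers procure from one supply curve over several uniform-price rounds. The known equilibria of this game require the demands and the curve to be common knowledge. We determine the large-market outcome of \emph{all} Bayes--Nash equilibria when neither is. There are $N$ buyers, who do not sell. Their demands are private and independent, with densities bounded above and below on a common interval. The supply curve is smooth, strictly increasing, adequate and possibly unknown. Measure quantities in units of the largest possible demand of one buyer. In every equilibrium, the total outstanding demand is $1$ after the first round and $0$ after the second, up to a root mean square error $O(N^{-1/4})$. The bound is uniform over the horizon $H\ge2$, the uniform clearing rule, and whatever is disclosed about past bids. For large $N$ this rate is exact in every equilibrium, and the waiting is shared by the order $\sqrt N$ largest buyers. With cheap talk or a mediator, the same limit holds with error $O(N^{-1/8})$. For merit order dispatch and identically distributed demands, we give an explicit approximate equilibrium that uses no knowledge of the supply curve.
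\end{abstract}

\section{Introduction}

Wholesale energy for one delivery slot is often traded in a sequence of call auctions, called a periodic double auction (PDA). Cheap asks are consumed first, so a buyer who waits faces a worse supply curve. A buyer who does not wait raises the uniform price on everything she buys. The basic questions are when buyers trade in equilibrium and what they pay.

Manvi, Chandlekar and Subramanian \cite{MCS} model a PDA as a Markov game of complete information. In the equilibrium they propose, one designated buyer sets the price with a limit bid and then climbs the supply curve, while the others bid the price cap. The designated buyer must know the curve and the demand of her rivals. Real brokers know neither. The authors therefore use a heuristic in their experiments, and leave equilibrium under incomplete information as an open problem.

Under incomplete information, bids reveal demands, buyers can bluff, and later rounds can reward or punish earlier behavior. We show that with many buyers none of this affects the outcome. We assume independent private demands with densities bounded above and below, no selling by buyers, and an adequate, smooth, strictly increasing supply curve $p$. Let the largest possible demand be $1$, and let $T$ be the total demand. Under these assumptions our contributions are the following.

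\begin{enumerate}
\item In every Bayes--Nash equilibrium, the first round clears $T-1$ units and the second clears the remaining unit, up to an error $O(N^{-1/4})$. Buyers pay $p(T-1)$ per unit, up to the same error on average. The bound does not depend on the horizon $H\ge2$, the uniform clearing rule, the disclosure of past bids, or what buyers know about $p$. It assumes no symmetry, purity, monotonicity or refinement (Theorem~\ref{thm:main}).
\item For large $N$, every equilibrium converges at exactly this rate. The deferred unit is spread over the order $\sqrt N$ largest buyers, so the picture of a single waiting buyer does not survive private demands (Theorem~\ref{thm:sharp}).
\item Unverifiable communication, even through a mediator, does not change the limit. The error is then $O(N^{-1/8})$ (Theorem~\ref{thm:talk}).
\item Under merit order dispatch with identically distributed demands, a simple threshold policy is an approximate equilibrium, accurate enough for the results above to apply at the stated rates. It is exact for two rounds and affine supply (Theorem~\ref{thm:policy}). Under merit order dispatch with discrete bids and finitely many supply and signal states, exact equilibria exist for every horizon and obey the same bounds when lots are small (Proposition~\ref{prop:lots}).
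\end{enumerate}

The errors are measured against the demand of \emph{one} buyer, in a market whose volume has order $N$ and fluctuates by order $\sqrt N$. A single merit order auction would charge $p(T)$. Our results therefore identify the benefit of repeating the auction, $p(T)-p(T-1)$ per unit, with vanishing relative error. Two rounds already deliver all of it.

\section{Related Work}

Ghosh et al.\ \cite{Ghosh} and Chandlekar et al.\ \cite{Chand} design PDA bidding strategies from equilibria of single-shot double auctions. The multi-round game is studied under complete information by Manvi and Subramanian \cite{MS} and, with prosumers and general uniform clearing rules, in \cite{MCS}. We take the game and the class of clearing rules from \cite{MCS}. We replace its step supply curve by a smooth one and represent a prosumer by her net demand.

Ito and Reguant \cite{IR} explain price gaps between sequential electricity markets by market power and limited arbitrage. You, Gayme and Mallada \cite{YGM} solve a two-stage quantity game among inelastic loads, with complete information and affine supply. Their loads may sell in the second stage, and the price gap is governed by the average demand. In our setting it is governed by the largest.

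Private demands also appear in trade execution games. Hossain et al.\ \cite{Hossain} prove existence and uniqueness of Bayesian equilibrium under linear price impact, when each trader commits to a quantity schedule in advance. Choi, Larsen and Seppi \cite{CLS} and Qureshi and Blanchet \cite{QB} let traders learn from orders, and construct particular linear equilibria. The latter find two coexisting equilibria with only two traders and two dates. We allow adaptive policies, limit bids and nonlinear supply together, and describe all equilibria of a large market.

Rustichini, Satterthwaite and Williams \cite{RSW} proved convergence rates that hold across the symmetric equilibria of a single-shot double auction. The idea that uncertainty narrows the equilibria of schedule bidding is due to Klemperer and Meyer \cite{KM}. Our proofs use two further known ideas. One is to sum a fixed deviation over all players, as in smoothness arguments \cite{Rough}. The other is that few independent players can be influential \cite{FLP,AS}.

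\section{Market Clearing Mechanism}

There are $N\ge2$ buyers and $H\ge2$ rounds. Buyer $i$ must procure $Q_i\in[0,1]$ units, and $T=\sum_iQ_i$. The sellers are represented by a curve $p$, where $p(z)$ is the ask for the $z$th unit. Uncleared asks carry over to the next round. Fix a constant $L\ge1$. We assume that $p:\mathbb R\to\mathbb R$ is twice differentiable, with
\begin{equation}\label{eq:p}
p(0)\ge0,\qquad 1/L\le p'\le L,\qquad |p''|\le L/N .
\end{equation}
For example, $p(z)=NP(z/N)$ describes a fixed smooth curve $P$ shared by $N$ buyers, with prices rescaled so that one buyer's price impact has order one.

There is a price cap $p_{\max}>p(N)$. Demand left after round $H$ is bought at a balancing price $\Upsilon\ge p_{\max}+L$. In each round, each buyer submits finitely many bids. A bid is a price in $[0,p_{\max}]$ and a quantity, and her quantities sum to at most her outstanding demand. A \emph{market order} is a bid at $p_{\max}$. Let $X_h$ be the total quantity sold in rounds $1,\dots,h$, with $X_0=0$.

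\begin{definition}
Let $d^>(z)$ and $d^\ge(z)$ be the quantities bid in round $h$ at prices $>p(z)$ and $\ge p(z)$. A \emph{uniform clearing rule} has the following properties.
\begin{itemize}
\item $X_h$ is the unique $z$ with $d^>(z)\le z-X_{h-1}\le d^\ge(z)$.
\item Bids above $p(X_h)$ are filled and bids below it are rejected. Bids at $p(X_h)$ share the rest of $X_h-X_{h-1}$ by any rule.
\item All units trade at one price $\lambda_h$, which lies between $p(X_h)$ and the lowest cleared bid.
\end{itemize}
The rule depends on the demands only through the bids.
\end{definition}

Merit order dispatch is the rule $\lambda_h=p(X_h)$. Every $k$-double auction, including the average clearing price rule, also satisfies the definition.

\begin{lemma}\label{lem:clear}
Fix a round $h$, the volume $X_{h-1}$, a set $J$ of buyers, and the bids of the buyers outside $J$.
\begin{enumerate}
\item There is a nondecreasing $1$-Lipschitz function $Z_J$ such that $X_h=Z_J(u)$ whenever the members of $J$ buy $u$ units in total, whichever bids they use.
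\item A buyer $i$ with outstanding demand $u$ can \emph{finish} in round $h$: for any $\eta>0$ she can hold all her remaining payments to $u\,p(Z_{\{i\}}(u))+\eta(1+\Upsilon)$. This needs no knowledge of $p$ or of the other bids.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d^>$ and $d^\ge$ count only bids from outside $J$. Then $z=X_h$ satisfies
\[
z-d^\ge(z)\le X_{h-1}+u\le z-d^>(z).
\]
This has a solution for each $u$, since $z-d^\ge(z)$ is increasing and the interval fills its jumps. For $z<z'$ we have $d^\ge(z')\le d^>(z)$. So if $z$ solves it for $u$ and $z'$ for $u'$, then $u'-u\ge z'-z$. This proves part 1.

For part 2 we may assume $0<\eta<u$. The buyer places a market order for $u-\eta$, spreads $\eta$ over a grid of mesh at most $\eta$ on $[0,p_{\max}]$, and never bids again. Her market order and her first grid bid above $p(X_h)$ are filled. Hence $\lambda_h\le p(X_h)+\eta\le p(Z_{\{i\}}(u))+\eta$, and at most $\eta$ units are left for balancing.
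\end{proof}

As $\eta$ is arbitrary, we omit it from now on.

\section{The Partially Observable Game Structure}

The demands $Q_1,\dots,Q_N$ are independent. For some $q_0\in[0,1)$, each $Q_i$ has a density $f_i$ supported on $[q_0,1]$, with
\begin{equation}\label{eq:f}
1/L\le f_i\le L\quad\text{on }[q_0,1].
\end{equation}
In particular $1-q_0\ge1/L$. An \emph{environment} $\omega$, independent of the demands, determines the curve $p$ and all random seeds. The assumptions on $p$ hold for every $\omega$, with $p_{\max}$ and $\Upsilon$ fixed.

Buyer $i$ knows $Q_i$. Before each round she receives a signal, which is any prescribed function of $\omega$ and all earlier bids that includes her own purchases. This covers known and unknown supply curves, and every disclosure rule up to publishing all bids with names. A \emph{policy} maps her demand and her signals so far to bids. Randomized policies are included through $\omega$. All maps are measurable.

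Let $x_{ih}$ be the purchase of buyer $i$ in round $h$. Treat balancing as round $H+1$, with $X_{H+1}=T$ and $\lambda_{H+1}=\Upsilon$. Her cost is $c_i=\sum_{h\le H+1}\lambda_hx_{ih}$.

\begin{definition}
The \emph{exploitability} of a joint policy $\sigma$ is
\[
\eps=\sum_i\Big(\E_\sigma c_i-\inf_{\sigma_i'}\E_{\sigma_i',\sigma_{-i}}c_i\Big).
\]
The joint policy is a Bayes--Nash equilibrium if $\eps=0$.
\end{definition}

Every perfect Bayesian equilibrium has $\eps=0$. Let $r_i$ and $s_i$ be the outstanding demands of buyer $i$ after rounds $1$ and $2$, and put
\[
R=\sum_ir_i=T-X_1,\qquad S=\sum_is_i=T-X_2,\qquad Y=R-S .
\]
Thus $Y$ is the volume of round $2$. We write $\E_i^q$ for expectation given $Q_i=q$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $L$ and may change from line to line.

\section{Equilibria of the Game}

\subsection{No communication case}

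Fix a joint policy. In this section $Z_J$ refers to round $1$, and $Z_i=Z_{\{i\}}$. By finishing in round $1$, buyer $i$ pays at most
\[
b_i=Q_i\,p(Z_i(Q_i)).
\]
Lemma~\ref{lem:clear} gives $X_1\le Z_i(Q_i)\le X_1+r_i$. Her policy saves $e_i(q)=\E_i^q[b_i-c_i]$ over this option. She can switch to it whenever $e_i(Q_i)<0$, so
\begin{equation}\label{eq:neg}
\sum_i\E\,e_i(Q_i)^-\le\eps .
\end{equation}
We will bound the quantity
\[
W=\E(R-1)^2+\E(Y-1)^2+\sum_i\E[(1-Q_i)r_i]+\sum_i\E|e_i(Q_i)| .
\]
Let $\Gamma=p(X_1+1)-p(X_2)$, and note that $|\Gamma|\le L|Y-1|$. The proof compares two deviations. Finishing at once shows that $W$ is small unless $\E\Gamma$ is large. Imitating a slightly smaller buyer, which no disclosure rule can detect, shows that $\E\Gamma$ cannot be large.

\begin{lemma}\label{lem:squares}
We always have $W\le C(1+\eps)$. If $\eps\le1$, then $\E R^2\le C$ and $W\le 2L\,\E\Gamma+C(\eps+1/N)$.
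\end{lemma}

\begin{proof}
Put $\pi(u)=p(X_1+u)-p(X_1)$. By \eqref{eq:p}, $\pi(1)\ge1/L$, and $\pi(r)\le r(\pi(1)+L/N)$ for $r\in[0,1]$. Hence
\[
\sum_ib_i-Tp(X_1)\le\sum_iQ_i\pi(r_i)\le R\,\pi(1)-\frac1L\sum_i(1-Q_i)r_i+\frac{LR}N .
\]
Since $\lambda_h\ge p(X_h)$ in every round with trade,
\begin{align*}
\sum_ic_i-Tp(X_1)&\ge Y\pi(Y)+\int_Y^R\pi(u)\,du\\
&=R\,\pi(1)-\Gamma+\int_1^R(\pi(u)-\pi(1))\,du+\int_1^Y(u-1)\pi'(u)\,du .
\end{align*}
The equality is an integration by parts, with $\Gamma=\pi(1)-\pi(Y)$. The last two integrals are at least $(R-1)^2/(2L)$ and $(Y-1)^2/(2L)$, for either order of the limits. Subtracting gives the pointwise inequality
\[
\sum_i(b_i-c_i)+\frac1L\sum_i(1-Q_i)r_i+\frac{(R-1)^2+(Y-1)^2}{2L}\le\Gamma+\frac{LR}N .
\]
Take expectations and use \eqref{eq:neg} to get
\[
\frac W{2L}\le\E\Gamma+2\eps+\frac{L\,\E R}N .
\]
Since $\E\Gamma\le L\sqrt W$ and $\E R\le1+\sqrt W$, we obtain $W\le C(1+\eps)$. For $\eps\le1$ this bounds $\E R^2$, and the last display gives the final claim.
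\end{proof}

For $0<y\le1/(2L)$, let $I=[1-2y,1-y]\subseteq[q_0,1]$ and
\[
\xi_i=y^2+2yr_i+\sqrt y\,(s_i+r_iS).
\]

\begin{lemma}\label{lem:mimic}
For $v\in I$, buyer $i$ with demand $v+y$ can hold her expected cost to
\[
\E_i^v\big[c_i+y\,p(X_2)+L\xi_i\big].
\]
\end{lemma}

\begin{proof}
She plays as if her demand were $v$ until she finishes. She finishes in round $2$ if $r_i=v-x_{i1}\le\sqrt y$, and in round $H$ otherwise. Up to and including that round, her rivals bid exactly as they would if $Q_i=v$. All random variables below refer to the play with $Q_i=v$.

Suppose $r_i\le\sqrt y$. She needs $s_i+y$ more units than type $v$ buys in round $2$. By Lemma~\ref{lem:clear}, she pays at most $(r_i+y)\,p(X_2+s_i+y)$ after round $1$. Type $v$ pays at least $r_ip(X_2)$ after round $1$. The difference is at most
\[
y\,p(X_2)+L(r_i+y)(s_i+y)\le y\,p(X_2)+L\xi_i ,
\]
because $s_i\le r_i\le\sqrt y$.

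Suppose $r_i>\sqrt y$. Let $x=x_{iH}\le r_i$ and $w=x_{i,H+1}$. From round $H$ on, type $v$ pays at least $x\,p(X_H)+w\Upsilon$. She pays at most
\[
(x+w+y)\,p(X_H+w+y)\le x\,p(X_H)+(w+y)\big(p(T+y)+Lx\big).
\]
As $T+y\le N$, we have $p(T+y)+Lx\le\Upsilon$. So the difference is at most
\[
y\big(p(T+y)+Lr_i\big)\le y\,p(X_2)+Ly(S+y+r_i)\le y\,p(X_2)+L\xi_i ,
\]
because $y\le\sqrt y\,r_i$.
\end{proof}

For a buyer with demand near $1$ who finishes at once, the marginal cost should be about $p(X_1)+p'(X_1)\approx p(X_1+1)$. Limit bids of her rivals can lower it by absorbing her price impact. We measure the shortfall by
\[
\beta_i(v)=y\,\E_i^v\,p(X_1+1)-\big(\E_i^{v+y}b_i-\E_i^vb_i\big),\qquad
B=\sum_i\int_I\beta_i(v)f_i(v)\,dv .
\]

\begin{lemma}\label{lem:master}
There is $K\ge1$, depending only on $L$, such that for $\eps\le1$ and $KN^{-1/2}\le y\le1/(2L)$,
\[
W\le C\Big(\eps+y+\frac{B^+}{Ny^2}\Big).
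\]
\end{lemma}

\begin{proof}
Let $g_i(v)=\E_i^{v+y}c_i-\E_i^v[c_i+y\,p(X_2)+L\xi_i]$. Buyer $i$ can use Lemma~\ref{lem:mimic} at those demands $v+y$ where $g_i(v)>0$. Hence $\sum_i\int_Ig_i(v)^+f_i(v+y)\,dv\le\eps$. By the definitions,
\[
y\,\E_i^v\Gamma=g_i(v)+\beta_i(v)+e_i(v+y)-e_i(v)+L\,\E_i^v\xi_i .
\]
Multiply by $f_i(v)$, integrate over $I$ and sum over $i$. Let $\nu$ be the number of buyers with $Q_i\in I$. Since $f_i(v)\le L^2f_i(v+y)$,
\[
y\,\E[\Gamma\nu]\le L^2\eps+B+(L^2+1)W+L\big(y^2\E\nu+2y\,\E R+\sqrt y\,\E[S(1+R)]\big).
\]
We have $Ny/L\le\E\nu\le LNy$ and, by independence, $\Var\nu\le\E\nu$. Also $\E S^2\le2W$ and $\E R^2\le C$. The Cauchy--Schwarz inequality gives
\[
\sqrt y\,\E[S(1+R)]\le C(y+W),\qquad
y\,|\Cov(\Gamma,\nu)|\le C\sqrt{WNy^3}\le C(W+Ny^3).
\]
Dividing by $y\,\E\nu$, we find
\[
\E\Gamma\le C\Big(y+\frac{\eps+W+y+B^+}{Ny^2}\Big).
\]
Insert this into Lemma~\ref{lem:squares}. If $Ny^2\ge K^2$ with $K$ large, the coefficient of $W$ on the right is at most $1/2$. The claim follows, as $1/N\le y$.
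\end{proof}

It remains to show that limit bids absorb almost none of a typical buyer's price impact. For a set $J$, write $Q_J=\sum_{j\in J}Q_j$ and $r_J=\sum_{j\in J}r_j$. Let
\[
A_J(u)=T-Q_J+u-Z_J(u),\qquad A_i=A_{\{i\}} .
\]
This is the demand that the buyers outside $J$ have left when $J$ buys $u$ units in round $1$. The random function $A_J$ is nondecreasing and $1$-Lipschitz. It is independent of the demands in $J$.

\begin{lemma}\label{lem:impact}
Let $\eps\le1$, $N\ge8$ and $\Lambda=\sqrt{W/N}+1/N$. For $q_0\le u<u'\le1$,
\[
\frac1N\sum_i\E[A_i(u')-A_i(u)]\le C\Big((u'-u)\Lambda^{3/4}+\frac1N\Big).
\]
\end{lemma}

\begin{proof}
We use the demands of seven other buyers to smooth $A_i$. Draw a uniform set $J$ of eight buyers and a uniform $i\in J$, and write $\langle\cdot\rangle$ for the average over this draw. Let $F_J(z)=\E A_J(z)$, so that $0\le F_J'\le1$ almost everywhere. Integrals in $z$ run over $[8q_0,8]$, and $\delta(z)=\min(z-8q_0,\,8-z)$.

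\emph{Step 1: $F_J$ is nearly flat.} Since $A_J(Q_J-r_J)=R-r_J$, we have $R-r_J\le A_J(Q_J)\le R$. Thus
\[
\Cov(F_J(Q_J),Q_J)=\Cov(A_J(Q_J),Q_J)\le\Cov(R,Q_J)+8\,\E r_J .
\]
The right side averages to $(8\Cov(R,T)+64\,\E R)/N$. This is at most $C\Lambda$, because $\Var R\le W$ and $\Var T\le N$. With $Q_J'$ an independent copy of $Q_J$, the left side equals
\[
\int F_J'(z)\,\E\big[(Q_J-Q_J')\one\{Q_J>z\ge Q_J'\}\big]\,dz .
\]
The inner expectation is at least $\delta(z)^8/C$. Indeed, let $z$ lie in the upper half of the range. Require that all eight demands exceed $1-\delta(z)/8$ and that all eight copies lie in the lowest quarter of $[q_0,1]$. This event has probability at least $\delta(z)^8/C$. On it, $Q_J>z\ge Q_J'$ and $Q_J-Q_J'\ge2/L$. The lower half is symmetric. So $\langle\int F_J'\delta^8\rangle\le C\Lambda$. As $\int F_J'\le8$, H\"older's inequality gives
\begin{equation}\label{eq:flat}
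\Big\langle\int F_J'\,\delta^6\Big\rangle\le C\Lambda^{3/4}.
\end{equation}

\emph{Step 2: comparing $A_i$ with $A_J$.} Let $V=Q_J-Q_i$. Suppose $i$ places a market order for $u$, and let $\rho(u)$ be the demand then left to the members of $J\setminus\{i\}$. We have $A_i(u)=A_J(u+V-\rho(u))+\rho(u)$, and so
\[
A_J(u+V)\le A_i(u)\le A_J(u+V)+\rho(u).
\]
The same holds at $u'$. For fixed $i$, the average of $\rho(u')$ over $J$ is $7A_i(u')/(N-1)$, and $A_i(u')\le A_i(x_{i1})+1\le R+1$. Therefore
\[
\big\langle\E[A_i(u')-A_i(u)]\big\rangle\le\int_u^{u'}\big\langle\E F_J'(\tau+V)\big\rangle\,d\tau+\frac CN .
\]
By \eqref{eq:f}, the density of $V$ at $w\in[7q_0,7]$ is at most $L^7\min(w-7q_0,7-w)^6$. For $\tau\in[q_0,1]$, the density of $\tau+V$ at $z$ is thus at most $L^7\delta(z)^6$. Now apply \eqref{eq:flat}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:p} and \eqref{eq:f}. For every $H\ge2$, every uniform clearing rule and every choice of signals, a joint policy with exploitability $\eps$ has $W\le C(\eps+N^{-1/2})$. In particular,
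\[
\E(R-1)^2+\E S^2\le C\big(\eps+N^{-1/2}\big).
\]
If $\eps\le1$, the costs satisfy
\[
\frac1N\sum_i\E\big|c_i-Q_i\,p(T-1)\big|\le C\big(\eps+N^{-1/2}\big)^{1/2}.
\]
\end{theorem}

\begin{proof}
If $\eps>1$, or if $N$ is bounded in terms of $L$, the bound on $W$ follows from Lemma~\ref{lem:squares}. Otherwise take $y=KN^{-1/2}$ in Lemma~\ref{lem:master}.

Fix $v\in I$ and consider the play with $Q_i=v$. Put $z=Z_i(v)\in[X_1,X_1+1]$ and $a=A_i(v+y)-A_i(v)\in[0,y]$. Then $z'=Z_i(v+y)=z+y-a$. Using $v\ge1-2y$ and \eqref{eq:p},
\begin{align*}
(v+y)p(z')-v\,p(z)&\ge y\,p(X_1)+p(z')-p(z)-2Ly^2\\
&\ge y\,p(X_1)+p(z+y)-p(z)-La-2Ly^2\\
&\ge y\,p(X_1+1)-2Ly/N-La-2Ly^2 .
\end{align*}
The last step holds because $p'$ varies by at most $2L/N$ on $[X_1,X_1+2]$. The function $Z_i$ does not depend on $Q_i$, so the left side has expectation $\E_i^{v+y}b_i-\E_i^vb_i$. Hence
\[
\beta_i(v)\le Cy^2+L\,\E[A_i(v+y)-A_i(v)].
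\]
Lemma~\ref{lem:impact} gives $B\le CNy\,(y^2+y\Lambda^{3/4}+1/N)$. Lemma~\ref{lem:master} then gives
\[
W\le C\big(\eps+N^{-1/2}\big)+C\,(W/N)^{3/8}.
\]
One of the two terms is at least $W/2$. If it is the second, then $W\le CN^{-3/5}$. In both cases $W\le C(\eps+N^{-1/2})$. Recall also that $\E S^2\le2W$.

For the costs, note that $c_i\ge Q_ip(X_1)$ and $b_i\le Q_ip(X_1)+Lr_i$. By \eqref{eq:neg},
\[
\sum_i\E|c_i-Q_ip(X_1)|\le L\,\E R+\eps\le C .
\]
Finally, $\E|p(X_1)-p(T-1)|\le L\,\E|R-1|\le L\sqrt W$.
\end{proof}

\begin{remark}
Private demands are essential. Let $p(z)=z$, let every demand be known to equal $1$, and use merit order dispatch. Consider a joint policy of the kind proposed in \cite{MCS}. One buyer bids for one unit at price $N-1+1/H$, and places a market order for up to $1/H$ in each later round. The others place market orders for one unit in round $1$.

Relative to the price $N$, a buyer who waits alone saves at most $(1-1/H)/2$, and the first buyer attains this. Each other buyer saves $1-1/H$. If she withholds at most $1-1/H$, the first price does not move. If she withholds more, she waits alone. So this is an equilibrium, and $(R-1)^2+S^2=H^{-2}+(1-2/H)^2\ge1/5$ for all $N$ and $H$.
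\end{remark}

\subsection{The exact rate and the buyers who wait}

For $k>0$, let $R_k=\sum_ir_i\one\{Q_i>1-k/\sqrt N\}$. For fixed $k$ and large $N$, this is the demand deferred by the order $k\sqrt N$ largest buyers.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, suppose $\eps\le MN^{-1/2}$. There are $C$ and $N_0$, depending only on $L$ and $M$, such that the following hold for $N\ge N_0$.
\begin{enumerate}
\item $\E R_k\le C\sqrt k$ and $\E[R-R_k]\le C/k$ for every $k>0$.
\item $C^{-1}N^{-1/2}\le\Var R\le\E(R-1)^2\le CN^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $W\le CN^{-1/2}$. Hence
\[
\E[R-R_k]\le\frac{\sqrt N}k\sum_i\E[(1-Q_i)r_i]\le\frac Ck .
\]
Suppose $k/\sqrt N\le1/(2L)$, and let $\chi_i=\one\{Q_i>1-k/\sqrt N\}$. Put
\[
G_i=R-A_i(q_0)=r_i+A_i(Q_i-r_i)-A_i(q_0).
\]
Since $A_i$ is nondecreasing and $1$-Lipschitz,
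\[
\min(r_i,\,Q_i-q_0)\le G_i\le r_i+A_i(1)-A_i(q_0).
\]
The lower bound gives $G_i\chi_i\ge r_i\chi_i/(2L)$. The upper bound and Lemma~\ref{lem:impact}, with $\Lambda\le CN^{-3/4}$, give $\sum_i\E G_i\le CN^{7/16}$. As $A_i(q_0)$ is independent of $Q_i$,
\[
\Cov\Big(R,\sum_i\chi_i\Big)=\sum_i\big(\E[G_i\chi_i]-\E G_i\,\E\chi_i\big)\ge\frac{\E R_k}{2L}-CkN^{-1/16}.
\]
The variance of $\sum_i\chi_i$ is at most $Lk\sqrt N$. So
\begin{equation}\label{eq:Rk}
\E R_k\le C\big(k\sqrt N\,\Var R\big)^{1/2}+CkN^{-1/16}.
\end{equation}
For $k\le1$ this is at most $C\sqrt k$. For $k>1$ use $\E R\le C$. This proves part 1.

For large $N$ we have $\E R\ge3/4$. By part 1 there is a constant $k$ with $\E R_k\ge1/2$. For this $k$ and large $N$, the last term of \eqref{eq:Rk} is at most $1/4$. Hence $\Var R\ge N^{-1/2}/C$. The upper bounds in part 2 follow from $\Var R\le\E(R-1)^2\le W$.
\end{proof}

\subsection{Communication case}

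Buyers might try to restore complete information by announcing their demands. We therefore let them exchange messages before each round, directly or through a mediator, as in \cite{Myerson}. Messages are free, unverifiable and nonbinding, and there are no side payments. A policy now also specifies messages.

\begin{theorem}\label{thm:talk}
In the setting of Theorem~\ref{thm:main}, with any such communication protocol,
\[
\E(R-1)^2+\E S^2\le C\big(\eps+N^{-1/4}\big).
\]
\end{theorem}

\begin{proof}
Define $Z_i$ and $b_i$ from the bids that the rivals of $i$ actually place. A buyer obtains $b_i$ by sending her prescribed messages and then finishing. In Lemma~\ref{lem:mimic} she also imitates the messages of type $v$. So Lemmas~\ref{lem:squares}--\ref{lem:master} hold with the same proofs. However, $Z_i$ may now depend on $Q_i$, and we need a new bound on $B$. As before, we may assume that $\eps\le1$ and $N$ is large. Take $y=N^{-1/4}$.

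Let $\Theta=p(X_1)-p(T-1)$. By \eqref{eq:p}, for $v\in I$,
\begin{gather*}
0\le b_i-Q_i\big(p(T-1)+\Theta\big)\le Lr_i,\qquad p(X_1+1)\le p(T)+\Theta+L|R-1|/N,\\
(v+y)\,p(T-1+y)-v\,p(T-1)\ge y\,p(T)-Cy^2 .
\end{gather*}
With $\theta_i(q)=\E_i^q\Theta-\E\Theta$, these inequalities yield
\[
\beta_i(v)\le(v+y)\big(\theta_i(v)-\theta_i(v+y)\big)+Cy^2+L\,\E_i^v\big[r_i+|R-1|/N\big].
\]
By independence, the variables $\theta_i(Q_i)$ are projections of $\Theta$ onto orthogonal spaces. Thus $\sum_i\E\,\theta_i(Q_i)^2\le\E\Theta^2\le L^2W$. The Cauchy--Schwarz inequality now gives
\[
B\le C\big(\sqrt{NyW}+Ny^3+1\big).
\]
Since $Ny^4=1$, Lemma~\ref{lem:master} gives $W\le C(\eps+y+\sqrt{yW})$. Hence $W\le C(\eps+y)$.
\end{proof}

\section{A Bidding Policy and Existence of Equilibria}

We return to the game without communication. For identically distributed demands, let $t\in(0,1)$ be the unique solution of
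\[
t=\frac{N-1}2\,\E(Q_1-t)^+ .
\]
The \emph{half-excess policy} defers $w(q)=(q-t)^+/2$ units of a demand $q$. It places a market order for $q-w(q)$ in round $1$ and for the rest in round $2$. It uses neither the supply curve nor any feedback.

\begin{theorem}\label{thm:policy}
Assume \eqref{eq:p} and \eqref{eq:f}, identically distributed demands and merit order dispatch. For every $H\ge2$ and every choice of signals, the joint half-excess policy has $\eps\le CN^{-1/2}$. If $H=2$ and $p$ is affine for every $\omega$, it is an exact Bayes--Nash equilibrium.
\end{theorem}

\begin{proof}
By \eqref{eq:f}, $\E(Q_1-t)^+\ge(1-t)^2/C$, and so $1-t\le CN^{-1/2}$. Fix a buyer $i$. Her rivals buy $U=\sum_{j\ne i}(Q_j-w(Q_j))$ in round $1$ and $A=\sum_{j\ne i}w(Q_j)$ in round $2$. Note that $\E A=t$.

Let $i$ use any policy, and condition on $\omega$ and $Q_i=q$. Her first-round bids are then fixed. By Lemma~\ref{lem:clear}, applied with $J$ the set of her rivals, her leftover $r$ is a nondecreasing function of $U$. So $r$ and $A$ are both nondecreasing in the rivals' demands. Harris's inequality \cite{Harris} states that bounded nondecreasing functions of independent real random variables have nonnegative covariance. Hence
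\begin{equation}\label{eq:harris}
\E[rA]\ge t\,\E r .
\end{equation}
We have $X_1=U+q-r$ and $b_i=q\,p(X_1+r)$. All rivals finish in round $2$, so
\[
b_i-c_i\le q\big(p(X_1+r)-p(X_1)\big)-\int_0^r\big(p(X_1+A+u)-p(X_1)\big)\,du .
\]
Let $\kappa=p'(\E U)$ and $\zeta=L(|U-\E U|+A+1)(A+2)/N$. All arguments of $p$ above lie in $[U,U+A+1]$. By \eqref{eq:p}, the right side is at most $\kappa r(q-A-r/2)+r\zeta$. Apply \eqref{eq:harris} and then maximize pointwise over $r\ge0$:
\[
\E[b_i-c_i]\le C\,\E\big[\big((q-t+L\zeta)^+\big)^2\big].
\]
Both $U$ and $A$ are sums of independent variables in $[0,1]$, and $\E A\le1$. So $\E|U-\E U|^6\le CN^3$ and $\E A^6\le C$, which gives $\E\zeta^3\le CN^{-3/2}$. Integrating over $q$ and $\omega$, no policy saves more than $C\,\E(1-t+L\zeta)^3\le CN^{-3/2}$ over $b_i$.

Under the half-excess policy, $r=w(q)$ and these units cost $p(X_1+A+r)$ each. The same expansion gives
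\[
\E[b_i-c_i]\ge\kappa\,w(q)\big(q-t-w(q)\big)-w(q)\,\E\zeta\ge-w(q)\,\E\zeta .
\]
Since $\E w(Q_i)=t/(N-1)$, this integrates to at least $-CN^{-3/2}$. Summing over buyers gives $\eps\le CN^{-1/2}$.

Now let $H=2$ and let $p$ be affine. Because $\Upsilon\ge p(T)+L$, the leftover $r$ costs at least $r\,p(T)$. Thus $b_i-c_i\le\kappa r(q-A-r)$. By \eqref{eq:harris}, its expectation is at most $\kappa\,\E[r(q-t-r)]\le\kappa\,w(q)^2$. The half-excess policy attains this value.
\end{proof}

Exchanges impose ticks and lots. In that case our results apply to exact equilibria for every horizon.

\begin{proposition}\label{prop:lots}
Assume \eqref{eq:p}, \eqref{eq:f} and merit order dispatch. Let the environment take finitely many values, apart from the buyers' private random seeds. Restrict bid prices to a finite set containing $p_{\max}$, and bid quantities to positive multiples of $\gamma>0$. Then a Bayes--Nash equilibrium exists. Every equilibrium satisfies Theorems~\ref{thm:main} and~\ref{thm:sharp} with $N\gamma\Upsilon$ in place of $\eps$.
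\end{proposition}

\begin{proof}
There are finitely many bid histories. So $[q_0,1]$ splits into finitely many intervals, on each of which the feasible plans are the same. Within an interval, changing $Q_i$ only adds a constant to the cost. The game therefore reduces to a finite game, which has a mixed equilibrium \cite{Nash}.

The proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp} use $\eps$ only in \eqref{eq:neg} and in the bound on $g_i^+$ in Lemma~\ref{lem:master}. Both deviations follow a prescribed policy and then finish. A market order rounded down to a multiple of $\gamma$ finishes at an extra cost of at most $\gamma\Upsilon$. So both bounds hold with $N\gamma\Upsilon$.
\end{proof}

\section{Conclusion}

We studied PDAs with many buyers, independent private demands with bounded densities, and a smooth supply curve. All equilibria have the same limiting outcome. The market defers one maximal demand from the first round and buys it in the second. Further rounds, the choice of uniform clearing rule, disclosure of bids and cheap talk leave this limit unchanged.

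The results have three limitations. They are informative only for large $N$, and we have not optimized the constants. They do not cover strategic selling by prosumers, inadequate supply, step supply curves or correlated demands. Finally, with continuous bids we prove that an exact equilibrium exists only for two rounds, affine supply, identically distributed demands and merit order dispatch. We leave exact existence in the other continuous cases open.

\begin{thebibliography}{99}
\bibitem{AS} N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 92, 2000.
\bibitem{Chand} S. Chandlekar, E. Subramanian, S. Bhat, P. Paruchuri and S. Gujar. Multi-unit double auctions: Equilibrium analysis and bidding strategy using DDPG in smart-grids. In \emph{AAMAS}, 2022.
\bibitem{CLS} J. H. Choi, K. Larsen and D. Seppi. Information and trading targets in a dynamic market equilibrium. \emph{Journal of Financial Economics}, 132, 2019.
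\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? \emph{Journal of Economic Theory}, 79, 1998.
\bibitem{Ghosh} S. Ghosh, S. Gujar, P. Paruchuri, E. Subramanian and S. Bhat. Bidding in smart grid PDAs: Theory, analysis and strategy. In \emph{AAAI}, 2020.
\bibitem{Harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.
\bibitem{Hossain} S. Hossain, M. Shi, A. Bennett, N. A. Chriss, M. Kearns, A. Schneider and Y. Nevmyvaka. Learning to strategically acquire resources in competition. arXiv:2606.06882, 2026.
\bibitem{IR} K. Ito and M. Reguant. Sequential markets, market power, and arbitrage. \emph{American Economic Review}, 106, 2016.
\bibitem{KM} P. Klemperer and M. Meyer. Supply function equilibria in oligopoly under uncertainty. \emph{Econometrica}, 57, 1989.
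\bibitem{MCS} B. Manvi, S. Chandlekar and E. Subramanian. Optimizing prosumer policies in periodic double auctions inspired by equilibrium analysis. In \emph{IJCAI}, pages 2931--2939, 2024. Extended version: arXiv:2405.04125.
\bibitem{MS} B. Manvi and E. Subramanian. A Nash equilibrium solution for periodic double auctions. In \emph{IEEE CDC}, 2023.
\bibitem{Myerson} R. Myerson. Multistage games with communication. \emph{Econometrica}, 54, 1986.
\bibitem{Nash} J. Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54, 1951.
\bibitem{QB} K. Qureshi and J. Blanchet. Forecasting index rebalancing with private inventories. arXiv:2612.11507, 2026.
\bibitem{Rough} T. Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62, 2015.
\bibitem{RSW} A. Rustichini, M. Satterthwaite and S. Williams. Convergence to efficiency in a simple market with incomplete information. \emph{Econometrica}, 62, 1994.
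\bibitem{YGM} P. You, D. Gayme and E. Mallada. The role of strategic load participants in two-stage settlement electricity markets. arXiv:1903.08341, 2019.
\end{thebibliography}

\end{document}
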